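# The Exact Parallel Speed-up in Deterministic Convex Optimization via Weak Nets and Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemirovski (1994) asked how much faster a convex function on a $d$-dimensional domain can be minimized when $K$ first-order queries are answered in each round. We answer this question for deterministic algorithms at high accuracy. For every convex body, every $K\ge1$, and every accuracy $\varepsilon\le10^{-5}d^{-2}$, the optimal number of rounds is, up to absolute constants,

$$1+\frac{d\log(1/\varepsilon)}{\sigma},\qquad \sigma=1+\frac{\log^2K}{d+\log K}.$$

Parallelism therefore starts to help at $K=e^{\Theta(\sqrt d)}$, and the speed-up then grows quadratically in $\log K$ until $K$ is exponential in $d$. The algorithm is a parallel cutting-plane method. It rests on a geometric theorem: for any log-concave measure, $\exp(O(\sqrt{dm}+m))$ points suffice to meet every convex set of mass at least $e^{-m}$. The matching lower bound holds for every local oracle. Its adversary assigns function values by semi-discrete optimal transport and then selects, at each query, the admissible slope closest to a common Gaussian vector.

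## 1 Introduction

Oracle complexity measures the difficulty of an optimization problem by the number of times an algorithm must consult the objective (Nemirovski and Yudin, 1983). When many gradients can be evaluated at once, the relevant cost is the number of sequential rounds. Two extreme cases are well understood.

With one query per round, the center-of-gravity method removes a constant fraction of the volume that may contain a minimizer. It reaches accuracy $\varepsilon$ in dimension $d$ with

$$\text{rounds}\ \lesssim\ \overbrace{d\log(1/\varepsilon)}^{\text{log-volume to remove}} . \tag{1}$$

With $K\ge (2d)^{Cd}$ queries per round, one can place a query in every convex subset of relative volume $K^{-1/2}$. This gives

$$\text{rounds}\ \lesssim\ 1+\overbrace{d\log(1/\varepsilon)}^{\text{log-volume to remove}}\ \Big/\overbrace{\log K}^{\text{progress per round}} . \tag{2}$$

Comparing (1) and (2) suggests that $K$ processors might always give a speed-up of order $\log K$. Nemirovski (1994) posed the problem of finding the true speed-up. For deterministic algorithms on the cube he proved the lower bound $\Omega((d/\log(2Kd))^{1/3}\log(1/\varepsilon))$, and he conjectured the lower bound $\Omega(d\log(1/\varepsilon)/\log K)$; see the account in Diakonikolas and Guzmán (2020).

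The problem is as follows. Fix a convex body $X\subset\mathbb R^d$. The unknown objective is a convex function $f\colon\mathbb R^d\to\mathbb R$ with $\max_Xf-\min_Xf\le1$. In each round,

- the algorithm chooses $K$ points as a deterministic function of all earlier answers;
- an oracle returns the value of $f$ and a subgradient at each point.

The oracle is *local*: its answer at $y$ depends only on the germ of $f$ at $y$, that is, on $f$ in an arbitrarily small neighborhood of $y$. After the last round, the algorithm must output $\hat x\in X$ with $f(\hat x)\le\min_Xf+\varepsilon$. Computation is unrestricted. Let $R_X(K,\varepsilon)$ be the least number of rounds that suffices for all $f$.

We prove that for all $d$, $X$, $K$, and $\varepsilon\le10^{-5}d^{-2}$,

$$R_X(K,\varepsilon)\ \asymp\ 1+\frac{d\log(1/\varepsilon)}{\sigma},\qquad \sigma:=1+\frac{\log^2K}{d+\log K}. \tag{3}$$

The speed-up $\sigma$ has three regimes.

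| Queries per round | Speed-up | Rounds |
|---|---|---|
| $\log K\le\sqrt d$ | $1$ | $d\log(1/\varepsilon)$ |
| $\sqrt d\le\log K\le d$ | $\log^2K/d$ | $(d/\log K)^2\log(1/\varepsilon)$ |
| $\log K\ge d$ | $\log K$ | $1+(d/\log K)\log(1/\varepsilon)$ |

In particular, the conjectured lower bound holds at these accuracies, but it has the correct order only when $K$ is bounded or at least exponential in $d$. The middle regime requires both a new algorithm and a stronger lower bound.

Here is an informal account of the exponent. To remove all but a fraction $e^{-m}$ of the volume in one round, the queries must meet every convex subset $Q$ of relative volume $e^{-m}$. We use averages of about $n$ uniform points. All summands fall in $Q$ with probability $e^{-O(mn)}$. When they do, their average tends to lie in a polytope inside $Q$ with only about $e^{O(d/n)}$ vertices, and such polytopes are simple enough to be hit simultaneously. Balancing $mn$ against $d/n$ gives $\log K\approx\sqrt{dm}$. Section 2 makes this precise.

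For the lower bound in Section 3, the adversary arranges that the admissible slopes at each query have Gaussian measure about $1/K$. A typical Gaussian vector has length $\sqrt d$ and lies within $O(\sqrt{\log K})$ of all these sets. An entire batch can thus be answered with nearly the same slope. The differences between the slopes become significant only after about $(d/\log K)^2$ rounds.

**Related work.** Balkanski and Singer (2018) and Diakonikolas and Guzmán (2020) extended Nemirovski's lower bound to randomized algorithms and other geometries. For Lipschitz functions on the Euclidean ball and polynomial $K$, Bubeck et al. (2019) showed that the subgradient method is optimal up to $\widetilde\Omega(\sqrt d)$ rounds. This is the strongest earlier dependence on $d$ that we know of. Recent lower bounds treat weakly convex objectives (Liu, 2026) and heavy-tailed stochastic gradients (Nie et al., 2026). The parallel algorithms of Duchi et al. (2012) and Bubeck et al. (2019) are randomized and have polynomial dependence on $1/\varepsilon$. We know of no earlier deterministic method that improves the order of (1) at high accuracy with subexponentially many queries per round.

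Finite sets meeting all convex sets of large measure are called weak nets. They exist for every measure (Alon et al., 1992) and have mostly been studied in fixed dimension; see Rubin (2021) for general measures and Har-Peled and Jones (2020) for volume. Those upper bounds are at least exponential in $d$. Matoušek (2002) showed that $e^{\Omega(\sqrt d)}$ points can be necessary for sets of constant measure. We obtain an upper bound of this order for all log-concave measures.

**Notation.** Let $\|\cdot\|$ be the Euclidean norm, $B$ its unit ball, and $\gamma$ the standard Gaussian measure on $\mathbb R^d$. We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$ and $\asymp$ hide only such constants. Throughout, $\sigma$ is as in (3) and $H:=d/\sigma$.

## 2 Sample Means, Weak Nets, and Upper Bound

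This section proves the upper bound in (3). We first show that the mean of a few samples from a log-concave measure lies deep inside that measure. We then use sample means to construct weak nets, and query one such net in each round of a cutting-plane method. We use the standard fact that marginals, convolutions, and one-dimensional tail functions of log-concave densities are log-concave (Prékopa, 1973).

### 2.1 Depth of a Sample Mean

**Definition 1 (Depth).** The depth of $x$ with respect to a probability measure $\pi$ on $\mathbb R^d$ is

$$D_\pi(x):=\inf\{\pi(U): U\text{ is a closed halfspace containing }x\}.$$

A single sample typically has depth exponentially small in $d$. The next lemma shows that averaging divides the exponent by the number of samples.

**Lemma 1 (Depth of the Mean).** *Let $\pi$ have a log-concave density on $\mathbb R^d$, and let $\bar Y$ be the mean of $2n$ independent samples from $\pi$. With probability at least $1/2$,*

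$$D_\pi(\bar Y)\ge4^{-1-(d+1)/n}.$$

*Proof.* For $Y\sim\pi$, put $\beta(x):=\inf_{\theta\in\mathbb R^d}\mathbb E\,e^{\langle\theta,Y-x\rangle}$. Let $\rho$ be the log-concave density of the mean of $n$ samples. For every $\theta$, symmetrizing in $u$ and applying the arithmetic-geometric mean inequality gives

$$\big(\mathbb E\,e^{\langle\theta,Y-x\rangle}\big)^n=\int\rho(x+u)e^{n\langle\theta,u\rangle}\,du\ \ge\ \int\sqrt{\rho(x+u)\rho(x-u)}\,du .$$

The last integral is therefore at most $\beta(x)^n$. By log-concavity, its integrand is at most $\rho(x)$. Since $\bar Y$ is the midpoint of two independent samples from $\rho$, its density at $x$ is

$$2^d\int\rho(x+u)\rho(x-u)\,du\ \le\ 2^d\rho(x)\beta(x)^n .$$

Integrating over $\{x:\beta(x)^n<2^{-d-1}\}$, we obtain

$$\mathbb P\big(\beta(\bar Y)<2^{-(d+1)/n}\big)\le\tfrac12 .$$

It remains to prove

$$D_\pi(x)\ge\beta(x)^2/4. \tag{4}$$

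Fix a unit vector $\theta$. Let $Z=\langle\theta,Y-x\rangle$ and $G(z)=\mathbb P(Z\ge z)$. The function $G$ is continuous and log-concave, and we must show $\beta(x)\le2\sqrt{G(0)}$.

If $G(0)=0$, then $\mathbb Ee^{\lambda Z}\to0$ as $\lambda\to\infty$, so $\beta(x)=0$. Otherwise $\log G$ has a supporting line at $0$, which means $G(z)\le G(0)e^{-\kappa z}$ for some $\kappa$ and all $z$. Since $G(Z)$ is uniform on $(0,1)$,

$$\beta(x)\le\mathbb E\,e^{\kappa Z/2}\le\sqrt{G(0)}\;\mathbb E\,G(Z)^{-1/2}=2\sqrt{G(0)}.\qquad\square$$

**Remark 1.** The function $-\log\beta$ is the Cramér transform of $\pi$. Its use together with depth in the study of random polytopes goes back to Dyer et al. (1992). Comparisons of the form (4) are due to Brazitikos and Chasapis (2024); the short proof is included for completeness.

### 2.2 Weak Nets for Log-Concave Measures

Convex sets have infinite VC dimension when $d\ge2$, so the usual sampling theorem does not apply to them directly. We apply it twice, to two smaller families.

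**Lemma 2 (Known Sampling Bounds).** *Closed halfspaces in $\mathbb R^d$ have VC dimension $d+1$. Convex hulls of $J\ge2$ points have VC dimension at most $Cd^2J\log J$ (Kupavskii, 2020). Consider either family, and let $V$ bound its VC dimension. For any probability measure $\pi$ and any $\eta\in(0,1/2]$, with probability at least $1/2$, a sample of $\lceil C(V/\eta)\log(1/\eta)\rceil$ independent points from $\pi$ meets every member of measure at least $\eta$ (Haussler and Welzl, 1987; Blumer et al., 1989).*

**Theorem 1 (Weak Nets).** *There is an absolute constant $C_0\ge1$ with the following property. For every probability measure $\mu$ with a log-concave density on $\mathbb R^d$ and every $m\ge1$, there is a finite set $S$ with*

$$\log|S|\le C_0\big(\sqrt{dm}+m\big)$$

*that meets every convex set $Q$ with $\mu(Q)\ge e^{-m}$.*

*Proof.* Set $n=\lceil\sqrt{d/m}\rceil$, $\eta=4^{-1-(d+1)/n}$, and $J=\lceil Cd/\eta^2\rceil$. Let $\nu$ be the law of the mean of $2n$ independent samples from $\mu$. None of these objects depends on $Q$.

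Fix a convex set $Q$ with $\mu(Q)\ge e^{-m}$. We may replace $Q$ by its interior, which has the same measure. The conditional measure $\pi=\mu(\cdot\mid Q)$ has a log-concave density. By Lemma 2, there are $J$ points of $Q$ that meet every closed halfspace of $\pi$-measure at least $\eta$. Let $\Pi\subset Q$ be their convex hull.

A point outside $\Pi$ lies in a closed halfspace disjoint from $\Pi$, so its depth is less than $\eta$. Hence $\Pi\supset\{x:D_\pi(x)\ge\eta\}$. Conditioning on all $2n$ samples falling in $Q$ and applying Lemma 1, we get

$$\nu(\Pi)\ge\tfrac12\,\mu(Q)^{2n}\ge\tfrac12e^{-2mn}.$$

Now apply Lemma 2 to $\nu$ and the family of convex hulls of $J$ points. It provides a single set $S$ that meets every such hull of $\nu$-measure at least $\frac12e^{-2mn}$. This set meets every $Q$ as above, and

$$\log|S|\lesssim\log(2d)+\log J+mn\lesssim\log(2d)+\frac dn+mn\lesssim\sqrt{dm}+m.\qquad\square$$

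### 2.3 Upper Bound for Parallel Cutting Planes

We first express Theorem 1 in terms of the query budget. For every nonempty bounded open convex set $P$, there is a set $S(P)\subset P$ of at most $K$ points such that

$$Q\subset P\text{ convex},\quad Q\cap S(P)=\emptyset\quad\Longrightarrow\quad\operatorname{vol}(Q)\le e^{-c\sigma}\operatorname{vol}(P). \tag{5}$$

Indeed, $m:=(\sigma-1)/(4C_0^2)$ satisfies $C_0(\sqrt{dm}+m)\le\log K$. If $m\ge1$, apply Theorem 1 to the uniform measure on $P$ and discard points outside $P$. If $m<1$, then $\sigma$ is bounded by an absolute constant, and we take the centroid of $P$ alone. A convex set avoiding the centroid lies on one side of a hyperplane through it, and so has relative volume at most $1-1/e$ (Grünbaum, 1960).

Fix one such set $S(P)$ for each $P$.

**Definition 2 (Parallel Cutting-Plane Algorithm).** Let $P_1$ be the interior of $X$. In round $t$, query $S(P_t)$, receive subgradients $g_y$, and set

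$$P_{t+1}=\{x\in P_t:\langle g_y,x-y\rangle<0\ \text{ for all }y\in S(P_t)\}.$$

Stop early if $P_{t+1}$ is empty. Output the query with the smallest value.

**Theorem 2 (Upper Bound).** *For every $X$, $K$, and $\varepsilon\in(0,1)$, this algorithm reaches accuracy $\varepsilon$ within $1+Cd\log(1/\varepsilon)/\sigma$ rounds.*

*Proof.* The set $P_{t+1}$ is convex and contains no point of $S(P_t)$. By (5), after $R>d\log(1/\varepsilon)/(c\sigma)$ rounds the remaining set has volume less than $\varepsilon^d\operatorname{vol}(X)$.

Let $x^\star$ minimize $f$ on $X$. The set $x^\star+\varepsilon(P_1-x^\star)\subset P_1$ has volume $\varepsilon^d\operatorname{vol}(X)$, so one of its points $x$ was removed by some query $y$. Then $\langle g_y,x-y\rangle\ge0$, and convexity gives $f(y)\le f(x)\le f(x^\star)+\varepsilon$. $\square$

**Remark 2.** Sampling is used only to prove that $S(P)$ exists. Since (5) holds for all convex subsets at once, the algorithm is deterministic and works for every objective and every choice of subgradients.

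## 3 Transport Adversary with Local Information

We now show that Theorem 2 cannot be improved, even if each query reveals the whole germ of $f$. A *strategy* is any deterministic rule that chooses $K$ points of $\mathbb R^d$ per round from the germs seen earlier. Repetitions are allowed. No continuity or measurability is assumed, and the rule is extended arbitrarily to answers on which it is undefined.

**Definition 3 (Resistible Pair).** For $T\ge1$ and $\delta\in(0,1]$, the pair $(T,\delta)$ is *resistible* if the following holds for every $T$-round strategy. There are a convex $1$-Lipschitz function $f$ on $\mathbb R^d$ and a point $x^\star\in B$ such that $f(x^\star)\le-\delta$, while $f(y)\ge0$ at every point $y$ that the strategy queries on $f$.

### 3.1 Values by Transport and Slopes by Minimal Selection

Suppose values $a_z$ have been assigned to finitely many points $z$. Call a slope $g$ *admissible* at one of these points $y$ if

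$$a_y-a_z\le\langle g,y-z\rangle\quad\text{for all }z. \tag{6}$$

Equivalently, $y$ attains the maximum in $\max_z\{\langle g,z\rangle-a_z\}$. The next lemma gives each new query a prescribed Gaussian mass of admissible slopes, while changing this maximum on a set of small measure.

**Lemma 3 (Transport Step).** *Let $\psi$ be a maximum of finitely many affine functions, let $y_1,\dots,y_K\in\mathbb R^d$, and let $0<p<1/K$. There are numbers $a_1,\dots,a_K$ such that*

$$\phi(g):=\max\Big\{\psi(g),\ \max_{k\in[K]}\big(\langle g,y_k\rangle-a_k\big)\Big\},\qquad\Gamma_k:=\{g:\langle g,y_k\rangle-a_k=\phi(g)\}$$

*satisfy $\gamma(\Gamma_k)\ge p$ for all $k$, and $\gamma(\phi>\psi)\le Kp$.*

*Proof.* Write $\phi_a$ for the function defined by $a\in\mathbb R^K$, and consider the finite convex function

$$\Psi(a)=\int\phi_a\,d\gamma+p\sum_ka_k.$$

Put $\kappa=\min(p,1/K-p)$ and $\lambda_k=p-\kappa\operatorname{sign}(a_k)$, so that $\lambda_k\ge0$ and $\sum_k\lambda_k\le1$. A maximum dominates every convex combination of its terms, and $\gamma$ is centered. Therefore

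$$\Psi(a)\ge-\int|\psi|\,d\gamma+\sum_k(p-\lambda_k)a_k=-\int|\psi|\,d\gamma+\kappa\sum_k|a_k|.$$

Hence $\Psi$ has a minimizer, at which all one-sided directional derivatives are nonnegative. By dominated convergence, the derivative obtained by decreasing $a_k$ is $\gamma(\Gamma_k)-p$. The derivative in direction $(1,\dots,1)$ is $Kp-\gamma(\phi>\psi)$. $\square$

**Remark 3.** Minimizing $\Psi$ is a version of the dual problem of semi-discrete optimal transport (Aurenhammer et al., 1998), in which each query receives mass $p$ from $\gamma$. For $K=1$ it chooses an upper quantile, a device that also appears in the sequential adversary of Kerger (2026).

Each $\Gamma_k$ is closed and convex. Given a vector $v$, we select the slope

$$g_k=\operatorname*{argmin}_{g\in\Gamma_k}\|g-v\|^2. \tag{7}$$

For $v=0$, minimizing the norm subject to (6) is the discrete minimal selection rule of Guo et al. (2022). We take $v$ Gaussian. The selected slopes are then all close to $v$, by the following concentration inequality.

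**Lemma 4 (Maurey, 1991).** *For every Borel set $\Gamma$ with $\gamma(\Gamma)>0$ and every $r>0$,*

$$\gamma\{v:\operatorname{dist}(v,\Gamma)>r\}\le e^{-r^2/4}/\gamma(\Gamma).$$

### 3.2 The Adversary and Lower Bound

Divide $T=NM$ rounds into $M$ epochs of $N$ rounds. Round $t$ belongs to epoch $e(t)=\lceil t/N\rceil$ and has step size $s_t=64^{-e(t)}$. The point $x^\star$ will be the end of a path that moves against the slope used in each round.

**Definition 4 (Path).** Given $v_1,\dots,v_T\in\mathbb R^d$, set

$$z_1=0,\qquad u_t=\mathsf P_tv_t,\qquad z_{t+1}=z_t-s_tu_t,\qquad x^\star=z_{T+1}.$$

To define $\mathsf P_t$, let $\Delta_t=z_t-z_{(e(t)-1)N+1}$ be the displacement so far in the current epoch. An index $i$ from an earlier epoch is *frozen at time $t$* if

$$\langle v_i,\Delta_t\rangle\ge2^{-(e(t)-e(i))}s_id/8 .$$

Then $\mathsf P_t$ is the orthogonal projection onto the subspace orthogonal to all frozen $v_i$ and to all $v_i,u_i$ with $i<t$ and $e(i)=e(t)$.

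Both $z_t$ and $\mathsf P_t$ depend only on $v_1,\dots,v_{t-1}$. Freezing prevents later steps from undoing earlier progress. The device of walking orthogonally to nearly violated constraints comes from discrepancy theory; see Lovett and Meka (2015). The following lemma is proved in Appendix A.1.

**Lemma 5 (Properties of the Path).** *Suppose $N\le2^{-26}d$ and $v_1,\dots,v_T$ are independent with law $\gamma$. There is an event $\mathcal G$ of probability at least $1-2Te^{-d/48}$ on which:*

*(a) $\|v_t\|\le2\sqrt d$ for all $t$, and $\|x^\star\|\le\sqrt{Nd}$;*

*(b) $\langle v_t,x^\star-z_t\rangle\le-s_td/4$ for all $t$;*

*(c) the set $\Lambda=\{g:|\langle g,z_t-x^\star\rangle|\le s_td/16\text{ for all }t\in[T]\}$ has $\gamma(\Lambda)\ge(3/4)^M$.*

We can now describe the adversary. Put

$$L=\log(8KT)+M,\qquad p=e^{-L},\qquad\tau=\frac{s_Td}{32T}.$$

**Definition 5 (Transport Adversary).** Start with $\phi_0=-\infty$. In round $t$, given queries $y_{t,1},\dots,y_{t,K}$:

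1. Assign the value $s_td/16$ to $z_t$ by setting $\psi_t(g)=\max\{\phi_{t-1}(g),\ \langle g,z_t\rangle-s_td/16\}$.
2. Apply Lemma 3 to $\psi_t$ and the queries, obtaining $a_{t,k}$, $\Gamma_{t,k}$, and $\phi_t$.
3. Choose $v_t$, and let $g_{t,k}$ be the point of $\Gamma_{t,k}$ nearest to $v_t$, as in (7).
4. Answer each query with the germ of $F_t:=\max_{i\le t,\,k\in[K]}A_{i,k}$, where
$$A_{t,k}(x):=a_{t,k}+\langle g_{t,k},x-y_{t,k}\rangle+(T-t)\tau .$$

The vectors $v_t$ are typical Gaussian vectors. Appendix A.2 specifies their choice and proves the following guarantee.

**Theorem 3 (Guarantee of the Adversary).** *If $N\le2^{-26}\min(d,\ d^2/L^2)$, then the pair*

$$\Big(NM,\ \frac{64^{-M}}{96\sqrt N}\Big)$$

*is resistible.*

Since $L$ grows with $M$, we use Theorem 3 for at most about $\log d$ epochs. Smaller accuracies are reached by restarting inside a small ball, as in the classical lower bounds of Nemirovski and Yudin (1983). The version we need is proved in Appendix A.3.

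**Lemma 6 (Restarting).** *If $(T,\delta)$ is resistible, then so is $(jT,(\delta/16)^{2j})$ for every integer $j\ge1$.*

Choosing the parameters gives a lower bound for all $d$ and $K$; see Appendix A.4. Recall that $H=d/\sigma$.

**Theorem 4 (Lower Bound).** *Let $\varepsilon\le10^{-4}$. Suppose a deterministic algorithm makes $K$ germ queries in each of $R$ rounds and, for every convex $1$-Lipschitz $f$, outputs $\hat x\in\mathbb R^d$ with $f(\hat x)\le\min_Bf+\varepsilon$. Then $R\ge1$ and*

$$R\ \ge\ cH\log\Big(1+\frac1{(1+H)\varepsilon^2}\Big). \tag{8}$$

Combining the two bounds gives the main result.

**Theorem 5 (Exact Speed-up).** *For every convex body $X\subset\mathbb R^d$, every $K\ge1$, and every $\varepsilon\le10^{-5}d^{-2}$,*

$$c\Big(1+\frac{d\log(1/\varepsilon)}\sigma\Big)\le R_X(K,\varepsilon)\le C\Big(1+\frac{d\log(1/\varepsilon)}\sigma\Big).$$

*Proof.* The upper bound is Theorem 2. For the lower bound, give the algorithm access to germs, which makes the problem affinely invariant. By John's theorem (John, 1948), we may assume $B\subset X\subset dB$.

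If $f$ is convex and $1$-Lipschitz, then $f/(2d)$ varies by at most $1$ on $X$. An algorithm for $X$ therefore yields one as in Theorem 4 with accuracy $\varepsilon'=2d\varepsilon\le10^{-4}$. Since $H\le d$, we have $(1+H)\varepsilon'^2\le8d^3\varepsilon^2\le\sqrt\varepsilon$. The logarithm in (8) is thus at least $\frac12\log(1/\varepsilon)$. $\square$

### 3.3 Further Consequences

**Lipschitz objectives at moderate accuracy.** For $1$-Lipschitz functions on $B$ and $H^{-1/2}\le\varepsilon\le10^{-4}$, the bound (8) is of order $\varepsilon^{-2}$, which the sequential subgradient method attains. For $\varepsilon\le\min(10^{-4},1/(1+H))$, Theorem 4 matches Theorem 2. Thus, when $\log K\le d$, the subgradient method is optimal among deterministic algorithms up to order $\min(d,(d/\log K)^2)$ rounds.

**The role of randomization.** Theorem 4 needs the algorithm to be deterministic. For polynomial $K$ and $\varepsilon=d^{-1/2}$, it gives $\Omega(d)$ rounds, whereas the randomized method of Bubeck et al. (2019) uses $\widetilde O(d^{2/3})$.

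**Optimality of the weak nets.** Suppose every convex body in $\mathbb R^d$ admits $K$ points that meet all its convex subsets of relative volume at least $e^{-m}$. The proof of Theorem 2 then gives $R_X(K,\varepsilon)\le1+d\log(1/\varepsilon)/m$. Letting $\varepsilon\to0$ in Theorem 5 yields $m\le C\sigma$. For $m\ge2C$, this rearranges to $\log K\ge c(\sqrt{dm}+m)$. Hence the exponent in Theorem 1 is optimal up to a constant factor for all such $m$.

## 4 Discussion

We have determined, up to absolute constants, the number of rounds needed for deterministic high-accuracy convex optimization with any number of processors. The answer is the same for every convex body and every local oracle that supplies values and subgradients. For $s$ between a large constant and $d$, a speed-up by a factor $s$ takes $\exp(\Theta(\sqrt{sd}))$ processors.

Some regimes are not settled by these results. Theorem 5 assumes $\varepsilon\le10^{-5}d^{-2}$, and we do not determine the trade-off on general bodies at coarser accuracies. For Lipschitz functions on the ball, our bounds can differ by a logarithmic factor when $\varepsilon$ is slightly below $H^{-1/2}$. We have also counted only oracle rounds, and an explicit deterministic construction of the nets in Theorem 1 would be of interest. Finally, one can ask for the full dependence on $K$ when randomization is allowed, or when the oracle returns only function values.

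## Appendix A: Proofs of the Lower Bounds in Section 3

### A.1 Proof of Lemma 5

Let $\mathcal G_1$ be the event that, for every epoch, the $d\times N$ matrix whose columns are the vectors $v_t$ of that epoch has operator norm at most $2\sqrt d$. The norm of such a Gaussian matrix exceeds $\sqrt d+\sqrt N+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $\mathbb P(\mathcal G_1^c)\le Me^{-d/4}$.

On $\mathcal G_1$ we have $\|u_t\|\le\|v_t\|\le2\sqrt d$. The vectors $u_t$ within an epoch are mutually orthogonal, so every displacement within epoch $e$ has norm at most $2\cdot64^{-e}\sqrt{Nd}$. Summing over epochs gives (a).

Next we bound the number of frozen indices on $\mathcal G_1$. Fix $t$ and $j\ge1$. Then

$$\sum_{i:\,e(i)=e(t)-j}\langle v_i,\Delta_t\rangle^2\le4d\,\|\Delta_t\|^2\le16Nd^2s_t^2 .$$

The freezing threshold for these indices equals $32^js_td/8$. At most $1024^{1-j}N$ of them can therefore be frozen. Summing over $j$ gives at most $2N$ frozen indices, so

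$$\operatorname{rank}\mathsf P_t\ge d-4N\ge3d/4 .$$

Conditionally on $v_1,\dots,v_{t-1}$, the variable $\|u_t\|^2$ is chi-squared with $\operatorname{rank}\mathsf P_t$ degrees of freedom. The bound $\mathbb P(\chi_k^2\le k-2\sqrt{kx})\le e^{-x}$ (Laurent and Massart, 2000), with $x=k/36$, gives

$$\mathbb P\big(\operatorname{rank}\mathsf P_t\ge3d/4\ \text{ and }\ \|u_t\|^2<d/2\big)\le e^{-d/48}.$$

Define $\mathcal G=\mathcal G_1\cap\{\|u_t\|^2\ge d/2\text{ for all }t\}$. Then $\mathbb P(\mathcal G^c)\le2Te^{-d/48}$. For the rest of the proof, fix an outcome in $\mathcal G$.

To prove (b), fix $i$ and follow the changes of $\langle v_i,z_t\rangle$ for $t\ge i$. Step $i$ changes it by $-s_i\|u_i\|^2\le-s_id/2$. Later steps of the same epoch leave it unchanged.

In epoch $e(i)+j$, the quantity $\langle v_i,\Delta_t\rangle$ starts at zero. Each step changes it by at most $4d\cdot64^{-j}s_i$, and it stays constant once it reaches the freezing threshold. The net increase in that epoch is thus at most $(2^{-j}/8+4\cdot64^{-j})s_id$. Altogether,

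$$\langle v_i,x^\star-z_i\rangle\le\Big(-\frac12+\frac18+\frac4{63}\Big)s_id\le-\frac{s_id}4 .$$

To prove (c), define for each epoch $e$ the symmetric closed convex set

$$\Lambda_e=\big\{g:|\langle g,z_t-z_{eN+1}\rangle|\le4\cdot64^{-e}\sqrt{Nd}\ \text{ for all }t\text{ with }e(t)=e\big\}.$$

For $g\sim\gamma$, the variables $\langle g,u_t\rangle$ within an epoch are independent and centered, with variance at most $4d$. Kolmogorov's maximal inequality gives $\gamma(\Lambda_e)\ge3/4$.

The Gaussian correlation inequality states that $\gamma(U\cap U')\ge\gamma(U)\gamma(U')$ for symmetric closed convex sets $U,U'$ (Royen, 2014). Hence $\gamma(\bigcap_e\Lambda_e)\ge(3/4)^M$. For $g$ in this intersection, summing over epoch $e(t)$ and all later epochs gives

$$|\langle g,z_t-x^\star\rangle|\le\tfrac{64}{63}\cdot4s_t\sqrt{Nd}\le s_td/16 .$$

Thus $\bigcap_e\Lambda_e\subset\Lambda$. $\square$

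### A.2 Proof of Theorem 3

Fix a strategy. We will produce a convex $3\sqrt d$-Lipschitz function $F$ that is nonnegative at all queries, together with a point $x^\star$ satisfying

$$\|x^\star\|\le\sqrt{Nd},\qquad F(x^\star)\le-s_Td/32 .$$

This suffices. Rescaling arguments and values by constants fixed in advance turns strategies into strategies, and $f(x)=F(\sqrt{Nd}\,x)/(3d\sqrt N)$ then meets Definition 3 with $\delta=64^{-M}/(96\sqrt N)$.

Put $r=\sqrt{8L}$. Since $N\ge1$, the hypothesis implies $L\le2^{-13}d$, and hence $r\le\sqrt d/32$.

**Choice of the vectors $v_t$.** Write $w_{t,k}=g_{t,k}-v_t$. Call the pair $(t,k)$ *bad* if

$$\|w_{t,k}\|>r\qquad\text{or}\qquad\langle w_{t,k},x^\star-z_{t+1}\rangle>s_td/16 .$$

Suppose $v_1,\dots,v_{t-1}$ have been fixed. The queries of round $t$ and the sets $\Gamma_{t,k}$ are then fixed as well. Let $v_t,\dots,v_T$ be independent with law $\gamma$. By Lemma 4,

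$$\mathbb P(\|w_{t,k}\|>r)\le e^{-2L}/p=e^{-L}.$$

Now condition also on $v_t$, and suppose $\|w_{t,k}\|\le r$. We have

$$\langle w_{t,k},x^\star-z_{t+1}\rangle=-\sum_{j>t}s_j\langle\mathsf P_jw_{t,k},v_j\rangle .$$

Given the preceding vectors, the $j$th term is a centered Gaussian with variance at most $s_j^2r^2$. Since $\sum_{j>t}s_j^2\le2Ns_t^2$, the Chernoff bound shows that the sum exceeds $s_td/16$ with probability at most

$$\exp\Big(-\frac{d^2}{1024Nr^2}\Big)=\exp\Big(-\frac{d^2}{2^{13}NL}\Big)\le e^{-L}.$$

So each pair of round $t$ is bad with probability at most $2e^{-L}\le1/(4KT)$.

We fix the vectors one at a time, which avoids any measurability assumption on the strategy. Once $v_1,\dots,v_t$ are fixed, let $q_t$ be the probability, over independent Gaussian $v_{t+1},\dots,v_T$, that $\mathcal G$ fails or some pair of the first $t$ rounds is bad. This event does not involve any later queries.

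By Lemma 5, $q_0\le2Te^{-d/48}\le2Te^{-L}\le1/4$. By the estimate above and Fubini's theorem, some choice of $v_t$ gives $q_t\le q_{t-1}+1/(4T)$, and the adversary makes such a choice. At the end $q_T\le1/2$. No randomness remains, so $q_T=0$. Thus $\mathcal G$ holds and no pair is bad.

Set $F=F_T$. Its slopes have norm at most $2\sqrt d+r\le3\sqrt d$, and $\|x^\star\|\le\sqrt{Nd}$ by Lemma 5(a).

**Consistency of the answers.** Since $g_{t,k}\in\Gamma_{t,k}$,

$$A_{t,k}(x)=\langle g_{t,k},x\rangle-\phi_t(g_{t,k})+(T-t)\tau . \tag{9}$$

Let $i<t$ and $l\in[K]$. For every $g$ we have $\phi_t(g)\ge\langle g,y_{i,l}\rangle-a_{i,l}$. Therefore

$$A_{t,k}(y_{i,l})\le a_{i,l}+(T-t)\tau<A_{i,l}(y_{i,l})\le F_i(y_{i,l}).$$

There are finitely many affine pieces, so $F=F_i$ in a neighborhood of $y_{i,l}$. By induction on the rounds, the strategy run on $F$ makes exactly the queries, and receives exactly the answers, of the construction.

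**The value at $x^\star$.** By (9) and Step 1 of Definition 5,

$$A_{t,k}(x^\star)\le\frac{s_td}{16}+\langle v_t,x^\star-z_t\rangle+\langle w_{t,k},z_{t+1}-z_t\rangle+\langle w_{t,k},x^\star-z_{t+1}\rangle+T\tau .$$

The first inner product is at most $-s_td/4$ by Lemma 5(b). The second is at most $2rs_t\sqrt d\le s_td/16$. The third is at most $s_td/16$ because $(t,k)$ is not bad. Hence

$$A_{t,k}(x^\star)\le-\frac{s_td}{16}+\frac{s_Td}{32}\le-\frac{s_Td}{32}.$$

**The values at the queries.** Let $\Xi=\bigcup_t\{\phi_t>\psi_t\}$. Lemma 3 gives $\gamma(\Xi)\le TKp=e^{-M}/8$. Outside $\Xi$,

$$\phi_T(g)=\max_{t\in[T]}\big(\langle g,z_t\rangle-s_td/16\big).$$

By Lemma 5(c), $\gamma(\Lambda)\ge(3/4)^M>2\gamma(\Xi)$. So there is $g\in\Lambda$ with both $g$ and $-g$ outside $\Xi$. The definition of $\Lambda$ then gives $\phi_T(\pm g)\le\pm\langle g,x^\star\rangle$. Consequently, for both signs and all $(t,k)$,

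$$a_{t,k}\ge\pm\langle g,y_{t,k}\rangle-\phi_T(\pm g)\ge\pm\langle g,y_{t,k}-x^\star\rangle .$$

It follows that $a_{t,k}\ge0$, and so $F(y_{t,k})\ge A_{t,k}(y_{t,k})\ge0$. $\square$

### A.3 Proof of Lemma 6

We show that if $(T,\delta)$ and $(T',\delta')$ are resistible, then so is $(T+T',\delta^2\delta'/256)$. The lemma follows by induction, since $(\delta/16)^2\le\delta$.

Fix a strategy with $T+T'$ rounds. For a function $h$, put

$$f_1(x)=\frac\delta4+\max\Big\{\frac12h(2x),\ \|x\|-2\Big\}.$$

The germ of $f_1$ at $y$ is determined by the germ of $h$ at $2y$. Running the first $T$ rounds on $f_1$ therefore defines a strategy on $h$. Choose $h$ to resist it. We obtain a convex $1$-Lipschitz $f_1$ and a point $x_1$ with $\|x_1\|\le1/2$ such that

$$f_1(x_1)\le-\delta/4,\qquad f_1(y)\ge\delta/4+\big[\|y\|-2\big]_+$$

for every query $y$ of the first $T$ rounds.

Now fix $f_1$ and those answers. For a function $h'$, put

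$$f_2(x)=\frac{\delta^2}{256}\,h'\Big(\frac{8(x-x_1)}\delta\Big),\qquad f=\max(f_1,f_2).$$

Answering the remaining $T'$ rounds with germs of $f$ defines a strategy on $h'$. Choose $h'$ to resist it, with $h'(x_2)\le-\delta'$ for some $x_2\in B$. Then $f$ is convex, $1$-Lipschitz, and nonnegative at all queries of both stages.

Since $h'(x)\le\|x\|+1$, every query $y$ of the first stage satisfies

$$f_2(y)\le\frac\delta{32}\big(\|y\|+1\big)\le\frac{3\delta}{32}+\big[\|y\|-2\big]_+<f_1(y).$$

The first-stage answers are therefore germs of $f$ as well. Finally, the point $x^\star=x_1+\delta x_2/8$ lies in $B$ and satisfies $f_1(x^\star)\le-\delta/8$ and $f_2(x^\star)\le-\delta^2\delta'/256$. Hence $f(x^\star)\le-\delta^2\delta'/256$. $\square$

### A.4 Proof of Theorem 4

An algorithm with no rounds fails on a linear function, so $R\ge1$. If $(T,\delta)$ is resistible and $\delta>\varepsilon$, then $R\ge T$. Otherwise we could append the output as a query in an additional round and obtain $f(\hat x)\ge0>\min_Bf+\varepsilon$.

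Combining this observation with Lemma 6 gives

$$(T,\delta)\text{ resistible and }R\ge T\quad\Longrightarrow\quad R\ge\frac{T\log(1/\varepsilon)}{4\log(16/\delta)} . \tag{10}$$

Indeed, if $j\ge0$ is the largest integer with $(\delta/16)^{2j}>\varepsilon$, then $R\ge\max(1,j)T\ge(j+1)T/2$.

Write $\ell$ for the logarithm in (8). We will use $\ell\le3\log(1/\varepsilon)$ and $H\ell\le\varepsilon^{-2}$.

**Case 1: $H\le2^{33}$.** Let $\delta=(2K)^{-1/d}$. Any $K$ balls of radius $\delta$ cover at most half of $B$. Given one batch of queries, there is thus a point $x^\star\in B$ at distance at least $\delta$ from all of them. The function $\|x-x^\star\|-\delta$ shows that $(1,\delta)$ is resistible. By (10),

$$R\ge\frac{\log(1/\varepsilon)}{16\,(1+d^{-1}\log K)} .$$

If $\log K\le d$, then $(1+d^{-1}\log K)^{-1}\ge1/2\ge2^{-34}H$. If $\log K>d$, then $\sigma\ge\frac12\log K$, so $H\le2d/\log K\le4(1+d^{-1}\log K)^{-1}$. In both cases (8) follows.

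**Case 2: $H>2^{33}$.** Here $d\ge H>2^{33}$. Also $\log K\le d$, since otherwise $H\le2$. Thus $\sigma\ge\log^2K/(2d)$, that is, $\log^2K\le2d^2/H$.

Put $N_0=\lfloor2^{-32}H\rfloor\ge2^{-33}H$ and $M_0=\lceil\log d\rceil$. For $N\le N_0$ and $M\le M_0$, we have $L\le\log K+5\log d$. Therefore

$$L^2\le2\log^2K+50\log^2d\le\frac{4d^2}H+50d\le\frac{64\,d^2}H .$$

The hypothesis of Theorem 3 holds for all such $N$ and $M$. Hence $(NM,\delta_{N,M})$ is resistible, where $\delta_{N,M}=64^{-M}/(96\sqrt N)$. We consider three ranges of $\varepsilon$.

- Suppose $\varepsilon\ge\delta_{N_0,1}$. Let $N$ be the largest integer with $\delta_{N,1}>\varepsilon$. Since $\varepsilon\le10^{-4}<\delta_{1,1}$, we have $1\le N<N_0$. By maximality, $R\ge N\ge\frac12(6144\,\varepsilon)^{-2}\ge cH\ell$.

- Suppose $\delta_{N_0,M_0}\le\varepsilon<\delta_{N_0,1}$. Let $M$ be the largest integer with $\delta_{N_0,M}>\varepsilon$, so that $1\le M<M_0$. By maximality, $1/(N_0\varepsilon^2)\le96^2\cdot64^{2M+2}$, and hence $\ell\le CM$. Thus $R\ge N_0M\ge cH\ell$.

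- Suppose $\varepsilon<\delta_{N_0,M_0}$. Then $R\ge N_0M_0$ and $\log(16/\delta_{N_0,M_0})\le CM_0$. By (10), $R\ge cN_0\log(1/\varepsilon)\ge cH\ell$.

This proves (8) in all cases. $\square$
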